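\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bexc}{\boldsymbol{\eta}}

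\begin{document}

\title{Queue Stability of Energy Harvesting Backpressure: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calvo-Fullana, Ant\'on-Haro, Matamoros and Ribeiro proposed two backpressure policies for energy harvesting networks. Their main theorem states that both keep the queues bounded when the inputs are ergodic, the mean rates are strictly feasible, and certain thresholds exceed the optimal Lagrange multipliers. We show that this statement is false: a queue can grow linearly on a single link with i.i.d.\ inputs. We then give a short proof of two corrected versions, both for bounded data arrivals and sufficiently large thresholds and batteries. (i) For stationary ergodic inputs with strictly feasible rates, the growth rate of the queues can be made arbitrarily small. If a small slack is added to the multiplier update, the rate constraints hold almost surely and the queues are bounded in probability. (ii) For inputs that can be served with a positive margin up to bounded bursts, the unmodified policies keep the queues bounded. The same condition with zero margin is necessary for any energy causal policy. The proof rests on two deterministic one-slot inequalities and the ergodic theorem.
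\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, backpressure, queue stability, sample path analysis.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A node powered by Energy Harvesting (EH) can forward a packet only if its battery holds enough charge. A routing policy for a network of such nodes must respect this constraint in every time slot, and must still move data as fast as it arrives. Finite batteries make the two goals conflict, since a large harvest may be lost and a long shortage cannot be bridged.

With unlimited energy, the network is stabilized by the backpressure algorithm of Tassiulas and Ephremides \cite{tassiulas}. Versions with rechargeable batteries and admission control were developed in \cite{gatzianas,huang} for independent and identically distributed (i.i.d.) or Markov inputs. The authors of \cite{source} remove admission control and allow ergodic inputs. They introduce the Stochastic Backpressure and Stochastic Soft Backpressure policies with Energy Harvesting (SBP-EH and SSBP-EH). These route according to Lagrange multipliers, and reset any queue multiplier that crosses a threshold. Their main result \cite[Prop.~7 and Cor.~8]{source} asserts that the rate constraints are met and the queues stay bounded. The argument goes through a subgradient inequality, a descent lemma, a stopped supermartingale, a comparison of two Lagrangians, a convergence result from \cite{ribeiro}, and a second supermartingale. We know of no later proof or correction.

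Our aim was to simplify that proof. However, the result is false as stated, so \emph{we do not prove it at full strength, and no such proof exists}. Packets erased from a multiplier by a reset remain in the physical queue, and they can accumulate at a positive rate. We give instead a short proof of corrected statements, together with examples showing why the corrections are needed.

Sections \ref{sec:model} and \ref{sec:alg} recall the model and the policies, and Section \ref{sec:analysis} contains the proof. A first one-slot inequality charges the time that the multipliers spend at high values to large bursts of the input. It recovers the auxiliary feasibility result \cite[Prop.~6]{source} in full, using only first moments. A second inequality charges the erased packets to that same time. For bounded data arrivals and sufficiently large thresholds and batteries, we then obtain both conclusions of \cite{source}, under different conditions. The rate constraints hold for ergodic, strictly feasible inputs once a small slack is added to the update (Corollary \ref{cor:stability}). The queues of the unmodified policies are bounded when the inputs can be served with a margin up to bounded bursts (Proposition \ref{prop:bounded}). These proofs use no dual function, optimal multiplier or martingale. The counterexamples follow in Section \ref{sec:counter}, and Section \ref{sec:concl} concludes.

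Several ingredients come from earlier work. The quadratic potential is that of \cite{tassiulas}, and the energy causality argument is that of \cite{huang,source}. Comparison with an arbitrary schedule along a sample path appears in universal scheduling \cite{neely} and adversarial queueing \cite{lim}. Bounds on max-weight queues in terms of cumulative input fluctuations are proved in \cite{sharifnassab}. We measure bursts by the supremum of Loynes \cite{loynes}, and our burst condition is modeled on that of Cruz \cite{cruz}. The closest precedent for our treatment of resets is \cite{supittayapornpong}, where packet drops are charged to the time a backlog spends outside a window. Finally, inflating the arrivals of a virtual queue in order to drain a real one is the shadow queue idea of \cite{bui}. Such a slack is also mentioned, and then left out, in \cite[Sec.~II]{source}.

\section{System Model}
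\label{sec:model}

The network has $N$ nodes joined by bidirectional links and carries finitely many flows. The neighbors of node $i$ form the set $\cN_i$. Let $\cQ$ be the set of pairs $(i,k)$ such that $i$ is not a destination of flow $k$. Destinations absorb their packets, so only the pairs in $\cQ$ have queues.\footnote{The queue constraints in \cite{source} are written for all nodes. Destinations must be exempt, as the sinks are in its simulations. Otherwise, summing the constraints of one flow shows that strict feasibility never holds.}

In slot $t=0,1,\dots$, queue $(i,k)$ receives $a_i^k[t]\ge0$ new packets, and node $i$ schedules $r_{ij}^k[t]$ packets of flow $k$ toward $j\in\cN_i$. The decision $\br[t]$ lies in
\begin{align*}
\cR=\Bigl\{\br\ge\zero:\ \sum_{k,j}r_{ij}^k\le1\ \text{for all } i\Bigr\}.
\end{align*}
Queues start empty. If a queue holds less than is scheduled, the transmission is completed with blank data, which the receiver discards. Thus
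\begin{align}
q_i^k[t+1]\le\Bigl[q_i^k[t]-\sum_j r_{ij}^k[t]\Bigr]^+ +a_i^k[t]+\sum_j r_{ji}^k[t].
\label{eq:queue}
\end{align}
Our upper bounds on queues use only \eqref{eq:queue}, which the unprojected recursion \cite[Eq.~(2)]{source} also satisfies. Stability in \cite{source} means that, for some time $T$ and constant $Q$,
\begin{align}
\Pr\Bigl[\,\sup_{t\ge T}\|\bq[t]\|\le Q \Bigm| \bq[T]\Bigr]=1.
\label{eq:bounded}
\end{align}
Here and below, $\|\cdot\|$ is the Euclidean norm. We also use a weaker notion. A process $Z[t]\ge0$ is \emph{stochastically stable} if $Z[t]/t\to0$ almost surely (a.s.) and $\sup_t\Pr[Z[t]>Q]\to0$ as $Q\to\infty$. Finite sums of such processes are again stochastically stable.

\subsection{Energy Harvesting and Rate Constraints}

Node $i$ harvests $e_i[t]\ge0$ units of energy and spends $p_i[t]=\sum_{k,j}r_{ij}^k[t]$. Its battery starts in $[0,b_i^{\max}]$ and obeys
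\begin{align}
b_i[t+1]=\min\bigl\{[b_i[t]-p_i[t]+e_i[t]]^+,\,b_i^{\max}\bigr\}.
\label{eq:battery}
\end{align}
A policy is \emph{energy causal} if $p_i[t]\le b_i[t]$ for all $i$ and $t$.

To treat data and energy together, we use vectors with $n=|\cQ|+N$ coordinates, one for each queue and each battery. Inequalities and $[\cdot]^+$ act coordinatewise. Define the input $\bu[t]=\{a_i^k[t],-e_i[t]\}$ and the linear map $\bA$ by
\begin{align*}
(\bA\br)_{(i,k)}=\sum_{j}\bigl(r_{ij}^k-r_{ji}^k\bigr),\qquad
(\bA\br)_i=-\sum_{k,j}r_{ij}^k.
\end{align*}
A transmission affects at most three coordinates, so $\|\bA\br\|_1\le3N$ on $\cR$. The data and energy rate constraints \cite[Eqs.~(12b), (12c)]{source} become
\begin{align}
\limsup_{t\to\infty}\frac1t\sum_{l=0}^{t-1}\bigl(\bu[l]-\bA\br[l]\bigr)\le\zero,
\label{eq:rates}
\end{align}
where the upper limit avoids assuming that the averages converge. We call the inputs \emph{ergodic} if each coordinate of $\bu[t]$ is stationary, ergodic and integrable. The coordinates may depend on each other arbitrarily. The rates are \emph{strictly feasible} with margin $\xi>0$ if some $\hat\br\in\cR$ satisfies
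\begin{align}
\bA\hat\br\ge\E\,\bu[0]+\xi\one.
\label{eq:slater}
\end{align}

\section{Joint Routing and Scheduling Algorithm}
\label{sec:alg}

The algorithm keeps multipliers $\blam[t]=\{\gamma_i^k[t],\beta_i[t]\}$, starting from $\gamma_i^k[0]=0$ and $\beta_i[0]=b_i^{\max}-b_i[0]$. Each queue has a threshold $\bar\gamma_i^k\ge0$ and a reset size $\bar x_i^k\ge0$. The auxiliary vector $\bx[t]$ vanishes on battery coordinates, and
\begin{align*}
x_i^k[t]=\bar x_i^k\,\I\{\gamma_i^k[t]>\bar\gamma_i^k\}.
\end{align*}
We say that a \emph{reset} occurs when this indicator is one. Let $\bdel$ equal a slack $\delta\ge0$ on queue coordinates and zero on battery coordinates. The update is
\begin{align}
\begin{split}
\blam[t+1]&=\bigl[\blam[t]+\bg[t]-\bx[t]\bigr]^+,\\
\bg[t]&=\bu[t]+\bdel-\bA\br[t].
\end{split}
\label{eq:update}
\end{align}
The algorithm of \cite{source} is the case $\delta=0$.

\subsection{The SBP-EH and SSBP-EH Policies}

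Given real weights $w_{ij}^k$, and with $\gamma_i^k\equiv0$ outside $\cQ$, define the pressures
\begin{align*}
H_{ij}^k[t]=w_{ij}^k+\gamma_i^k[t]-\gamma_j^k[t]-\beta_i[t].
\end{align*}
Under SBP-EH, node $i$ sends one packet on a pair $(j,k)$ of largest pressure if that pressure is positive, and idles otherwise. Under SSBP-EH, it computes $\pi_{ij}^k=\frac12[H_{ij}^k[t]-\nu_i]^+$, where $\nu_i$ is the least nonnegative number for which $\sum_{k,j}\pi_{ij}^k\le1$. It then selects $(j,k)$ with probability $\pi_{ij}^k$ and idles with the remaining probability. Our results also cover the fractional decision $r_{ij}^k[t]=\pi_{ij}^k$.

The stability analysis needs just two properties of these rules.

\begin{lemma}
\label{lem:policy}
Under either policy, $r_{ij}^k[t]>0$ only if $H_{ij}^k[t]>0$. Moreover, with $C=2N(1+\max|w_{ij}^k|)$,
\begin{align}
\blam^T[t]\bA(\hat\br-\br[t])\le C\quad\text{for all }\hat\br\in\cR.
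\label{eq:maxweight}
\end{align}
\end{lemma}
\begin{proof}
The first claim is immediate. Regard idling as an action of pressure zero. SBP-EH takes an action of largest pressure. Under SSBP-EH, no pressure exceeds $\nu_i+2$, because $\pi_{ij}^k\le1$. Every action that can be drawn has pressure at least $\nu_i$, because idling is possible only when $\nu_i=0$. Hence $\sum_{k,j}(\hat r_{ij}^k-r_{ij}^k[t])H_{ij}^k[t]\le2$ for every draw, and so also for their mean. Removing the weights from the pressures changes this sum by at most $2\max|w_{ij}^k|$. Summing over $i$ gives \eqref{eq:maxweight}.
\end{proof}

\subsection{The Original Stability Claim}
\label{sec:claim}

In \cite{source}, the policies are derived from the problem of maximizing $\sum f_{ij}^k(r_{ij}^k)$ over $\cR$ subject to $\bA\br\ge\E\,\bu[0]$. The objective is $f_{ij}^k(r)=w_{ij}^kr$ for SBP-EH and $f_{ij}^k(r)=w_{ij}^kr-r^2$ for SSBP-EH. Let $\gamma_i^{k,\star}$ be the optimal queue multipliers of this problem. The claim of \cite[Prop.~7 and Cor.~8]{source} is that, for $\delta=0$, ergodic inputs, strictly feasible rates and $\bar\gamma_i^k\ge\gamma_i^{k,\star}$, the constraints \eqref{eq:rates} hold a.s.\ and the queues satisfy \eqref{eq:bounded}. Section \ref{sec:counter} disproves both conclusions.

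\section{Causality and Stability Analysis}
\label{sec:analysis}

We first bound the multipliers, which gives energy causality, and then turn to the physical queues. Every statement applies to both policies.

\subsection{Energy Causality}

Given constants $\bar a_i^k$, put $c_i^k=\bar a_i^k+\delta+|\cN_i|$ on $\cQ$ and $c=\max c_i^k$. Outside $\cQ$, put $c_i^k=\bar\gamma_i^k=0$. The \emph{sizing conditions} are
\begin{align}
\begin{split}
&a_i^k[t]\le\bar a_i^k,\quad \bar x_i^k\ge c_i^k\quad\text{for all $t$ and $(i,k)\in\cQ$},\\
&b_i^{\max}\ge w_{ij}^k+\bar\gamma_i^k+c_i^k+1\quad\text{for all $i$, $k$, $j\in\cN_i$}.
\end{split}
\label{eq:sizing}
\end{align}
The term $+1$ may be omitted when the decisions, harvests, initial charges and capacities are integers. In that case, for $\delta=0$, the hypotheses of \cite[Prop.~1]{source} imply \eqref{eq:sizing}. The following argument is essentially the one given there. The extra unit accounts for charges strictly between zero and one.

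\begin{proposition}[Energy Causality]
\label{prop:causal}
Under \eqref{eq:sizing}, the policy is energy causal, $\gamma_i^k[t]\le\bar\gamma_i^k+c_i^k$, and $\beta_i[t]=b_i^{\max}-b_i[t]$. In particular, $\|\blam[t]\|_\infty\le\Lambda$, where $\Lambda$ is the largest of the numbers $\bar\gamma_i^k+c_i^k$ and $b_i^{\max}$.
\end{proposition}
\begin{proof}
We have $|g_i^k[t]|\le c_i^k\le\bar x_i^k$. So $\gamma_i^k$ rises by at most $c_i^k$ in a slot, and does not rise when above $\bar\gamma_i^k$. This proves its bound. Suppose inductively that $\beta_i[t]=b_i^{\max}-b_i[t]$. If node $i$ transmits on $(j,k)$, then
\begin{align*}
0<H_{ij}^k[t]\le w_{ij}^k+\bar\gamma_i^k+c_i^k-\beta_i[t]\le b_i[t]-1.
\end{align*}
In the integer case without the $+1$, we get $b_i[t]>0$ and hence $b_i[t]\ge1$. Either way, $p_i[t]\le b_i[t]$. Then \eqref{eq:battery} gives $b_i^{\max}-b_i[t+1]=[\beta_i[t]+p_i[t]-e_i[t]]^+=\beta_i[t+1]$.
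\end{proof}

Energy causality implies $\sum_{l<t}(p_i[l]-e_i[l])\le b_i^{\max}$, and therefore the battery coordinates of \eqref{eq:rates}.

\subsection{Queue Stability}

For a sequence $\bv[t]\in\mathbb{R}^n$ and a level $\sigma\ge0$, define the \emph{burst} and the \emph{excess} of coordinate $m$ by
\begin{align}
\begin{split}
M_m[t]&=\sup_{T\ge t}\sum_{l=t}^{T-1}v_m[l]\in[0,\infty],\\
\eta_m[t]&=[v_m[t]]^+\,\I\{M_m[t]>\sigma\}.
\end{split}
\label{eq:excess}
\end{align}
These quantities depend on the future, but they enter only the analysis. Our first one-slot inequality says that, once the multipliers are suitably shifted, only the excess can raise the potential.

\begin{lemma}
\label{lem:potential}
Let $\epsilon,S,C_0>0$, and let the sequences $\blam[t]\ge\zero$, $\bv[t]$ and $\bz[t]$ satisfy
\begin{gather*}
\blam[t+1]\le\bigl[\blam[t]+\bv[t]+\bz[t]\bigr]^+,\\
\|\bz[t]\|_1\le S,\qquad \blam^T[t]\bz[t]\le C_0-\epsilon\|\blam[t]\|_1.
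\end{gather*}
Put $R=S+(2C_0+2\sigma S+S^2)/\epsilon$ and $L=R+\sigma+\epsilon/2$. There is a sequence $V[t]\ge0$ such that $\|\blam[t]\|_\infty-\sigma\le V[t]\le\|\blam[t]\|+R$ and
\begin{align}
V[t+1]\le V[t]+\|\bexc[t]\|_1-\frac\epsilon2\,\I\{\|\blam[t]\|_\infty>L\}.
\label{eq:first}
\end{align}
\end{lemma}
\begin{proof}
Let $d_m[t]=[\sigma-M_m[t]]^+\in[0,\sigma]$. We claim that
\begin{align}
\bv[t]\le\bd[t+1]-\bd[t]+\bexc[t].
\label{eq:split}
\end{align}
If $M_m[t]>\sigma$, this holds because $d_m[t]=0$ and $\eta_m[t]\ge v_m[t]$. Otherwise, $M_m[t]\ge v_m[t]+M_m[t+1]$ gives $d_m[t+1]\ge\sigma-M_m[t+1]\ge d_m[t]+v_m[t]$.

Set $\by[t]=[\blam[t]-\bd[t]]^+$ and $V[t]=\max\{\|\by[t]\|,R\}$, and omit the index $t$ from now on. The bounds on $V$ follow from $\zero\le\blam-\by\le\sigma\one$. By $\bd[t+1]\ge\zero$ and \eqref{eq:split},
\begin{align}
\by[t+1]\le\bigl[\blam+\bv+\bz-\bd[t+1]\bigr]^+\le[\by+\bz]^++\bexc.
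\label{eq:shifted}
\end{align}
Also, $\by^T\bz\le\blam^T\bz+\sigma S\le C_0+\sigma S-\epsilon\|\by\|$, so
\begin{align*}
\|\by+\bz\|^2\le\|\by\|^2-2\epsilon\|\by\|+\epsilon(R-S).
\end{align*}
If $\|\by\|\ge R-S$, the right side is at most $\|\by\|^2-\epsilon\|\by\|$. This forces $\|\by\|\ge\epsilon$ and $\|\by+\bz\|\le\|\by\|-\epsilon/2$. If $\|\by\|<R-S$, then $\|\by+\bz\|\le R$. With \eqref{eq:shifted}, both cases give
\begin{align*}
V[t+1]\le\max\{V-\epsilon/2,R\}+\|\bexc\|_1.
\end{align*}
The maximum never exceeds $V$. It equals $V-\epsilon/2$ when $\|\blam\|_\infty>L$, since then $V>R+\epsilon/2$.
\end{proof}

For ergodic sequences the excess is small. We use the ergodic theorem, by which the averages of a stationary, ergodic and integrable sequence converge a.s.\ to its mean \cite[Ch.~7]{durrett}.

\begin{lemma}
\label{lem:ergodic}
If $v_m[t]$ is stationary, ergodic and integrable with negative mean, then $\eta_m[t]$ is stationary and ergodic, and $\E\,\eta_m[0]\to0$ as $\sigma\to\infty$.
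\end{lemma}
\begin{proof}
The first claim holds because $\eta_m[t]$ is a fixed measurable function of $(v_m[t],v_m[t+1],\dots)$. The partial sums of $v_m$ tend to $-\infty$, so $M_m[0]<\infty$ a.s. Dominated convergence gives the second claim.
\end{proof}

These lemmas already yield \cite[Prop.~6]{source}, without the sizing conditions and without the second moment bound used there. The result is not needed afterwards.

\begin{proposition}[Auxiliary Feasibility]
\label{prop:aux}
Let $\delta=0$ and let the inputs be ergodic. Suppose that $\bA\hat\br+\hat\bx\ge\E\,\bu[0]+\xi\one$ for some $\xi>0$, some $\hat\br\in\cR$, and some $\hat\bx$ that vanishes on battery coordinates and has $\hat x_i^k\in[0,\bar x_i^k]$. Then, a.s.,
\begin{align*}
\limsup_{t\to\infty}\frac1t\sum_{l=0}^{t-1}\bigl(\bu[l]-\bA\br[l]-\bx[l]\bigr)\le\zero.
\end{align*}
\end{proposition}
\begin{proof}
Take $\epsilon=\xi/2$ and
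\begin{align*}
\bv[t]&=\bu[t]-\bA\hat\br-\hat\bx+\epsilon\one,\\
\bz[t]&=\bA(\hat\br-\br[t])+\hat\bx-\bx[t]-\epsilon\one.
\end{align*}
The sequence $\bz[t]$ is bounded, and the reset rule gives $\gamma_i^k[t](\hat x_i^k-x_i^k[t])\le\bar\gamma_i^k\bar x_i^k$. By \eqref{eq:maxweight}, Lemma \ref{lem:potential} applies with $C_0=C+\sum\bar\gamma_i^k\bar x_i^k$. Summing \eqref{eq:first} shows that $\limsup\|\blam[t]\|_\infty/t\le\E\|\bexc[0]\|_1$ a.s. Let $\sigma\to\infty$ along the integers. Since $\E\,\bv[0]\le-\epsilon\one$, Lemma \ref{lem:ergodic} gives $\blam[t]/t\to\zero$ a.s. By \eqref{eq:update}, the sum in the statement is at most $\blam[t]$.
\end{proof}

To control the physical queues, we must remove $\bx[t]$ from this bound. The second one-slot inequality does so. It comes from the observation that a reset never moves a multiplier farther from half its threshold.

\begin{lemma}
\label{lem:reset}
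Fix $\epsilon>0$, $\sigma\ge0$ and any sequence $\hat\br[t]\in\cR$. Let $\bexc[t]$ be the excess of
\begin{align}
\bv[t]=\bu[t]+\bdel-\bA\hat\br[t]+\epsilon\one.
\label{eq:v}
\end{align}
Take $R$ and $L$ from Lemma \ref{lem:potential} with $C_0=C$ and $S=6N+n\epsilon$, and put
\begin{gather*}
\Gamma(\epsilon,\sigma)=2(L+c),\qquad\kappa=4c/\epsilon,\\
B=\Lambda+\kappa(\sqrt n\,\Lambda+R).
\end{gather*}
If \eqref{eq:sizing} holds and every threshold is at least $\Gamma(\epsilon,\sigma)$, then for all $m\in\cQ$ and $0\le s\le t$,
\begin{align}
\sum_{l=s}^{t-1}g_m[l]\le B+\kappa\sum_{l=s}^{t-1}\|\bexc[l]\|_1.
\label{eq:interval}
\end{align}
Consequently,
\begin{align}
q_m[t]\le c+B+\max_{0\le s\le t}\sum_{l=s}^{t-1}\bigl(\kappa\|\bexc[l]\|_1-\delta\bigr).
\label{eq:master}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:maxweight} and $\bx[t]\ge\zero$, Lemma \ref{lem:potential} applies with $\bz[t]=\bA(\hat\br[t]-\br[t])-\epsilon\one$. Let $\phi[t]=|\gamma_m[t]-\bar\gamma_m/2|$. We claim that
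\begin{align}
g_m[t]\le\phi[t]-\phi[t+1]+2c\,\I\{\gamma_m[t]>L\}.
\label{eq:second}
\end{align}
Recall that $|g_m[t]|\le c$. There are three cases.
\begin{itemize}
\item If $\gamma_m[t]\le L$, there is no reset and $\gamma_m[t+1]\le L+c\le\bar\gamma_m/2$. So $\phi[t]-\phi[t+1]=\gamma_m[t+1]-\gamma_m[t]\ge g_m[t]$.
\item If $L<\gamma_m[t]\le\bar\gamma_m$, there is no reset, so $\phi[t+1]\le\phi[t]+c$.
\item If $\gamma_m[t]>\bar\gamma_m$, then $\gamma_m[t+1]\in[0,\gamma_m[t]]$. The point of this interval farthest from $\bar\gamma_m/2$ is $\gamma_m[t]$, so $\phi[t+1]\le\phi[t]$.
\end{itemize}
This proves \eqref{eq:second}. Adding $\kappa$ times \eqref{eq:first} eliminates the indicator. With $\Psi[t]=\phi[t]+\kappa V[t]\in[0,B]$, we obtain
\begin{align*}
g_m[t]\le\Psi[t]-\Psi[t+1]+\kappa\|\bexc[t]\|_1,
\end{align*}
which telescopes to \eqref{eq:interval}. Finally, \eqref{eq:queue} implies $q_m[t+1]\le\max\{q_m[t]+g_m[t]-\delta,\,c\}$. By induction, $q_m[t]\le c+\max_{0\le s\le t}\sum_{l=s}^{t-1}(g_m[l]-\delta)$, and \eqref{eq:master} follows.
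\end{proof}

Both corrected statements are read off from this lemma. The first keeps the ergodic inputs of \cite{source}.

\begin{proposition}[Feasibility]
\label{prop:feasibility}
Let the inputs be ergodic, with bounded data arrivals and strictly feasible rates of margin $\xi$. For every $\delta\in[0,\xi)$ and $\alpha>0$ there is a finite $\Gamma$, which also depends on the network, the weights, the arrival bounds and the laws of the inputs, with the following property. If every threshold is at least $\Gamma$ and \eqref{eq:sizing} holds, then for all $m\in\cQ$,
\begin{gather}
\limsup_{t\to\infty}\frac1t\sum_{l=0}^{t-1}\bigl(\bu[l]-\bA\br[l]\bigr)_m\le\alpha-\delta\quad\text{a.s.},
\label{eq:mainrate}\\
q_m[t]\le[\alpha-\delta]^+\,t+Z[t],
\label{eq:mainqueue}
\end{gather}
where $Z[t]$ is stochastically stable.
\end{proposition}
\begin{proof}
Take $\hat\br[t]=\hat\br$ from \eqref{eq:slater} and $\epsilon=(\xi-\delta)/2$. Each coordinate of \eqref{eq:v} has mean at most $-\epsilon$. Neither \eqref{eq:v} nor $\kappa$ depends on the thresholds, reset sizes or batteries. By Lemma \ref{lem:ergodic}, we can choose $\sigma$ so that each of the $n$ sequences
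\begin{align*}
X_h[t]=\kappa\eta_h[t]-\alpha/n
\end{align*}
has a mean $\mu_h<0$. Let $\Gamma=\Gamma(\epsilon,\sigma)$. The ergodic theorem and \eqref{eq:interval} give \eqref{eq:mainrate}. Inequality \eqref{eq:master} gives \eqref{eq:mainqueue} with
\begin{align*}
Z[t]=c+B+\sum_hZ_h[t],\quad Z_h[t]=\max_{0\le s\le t}\sum_{l=s}^{t-1}X_h[l].
\end{align*}
Each $Z_h$ is stochastically stable by the classical argument of \cite{loynes}, which we recall. First, $Z_h[t]\le2\max_{s\le t}|\sum_{l<s}(X_h[l]-\mu_h)|=o(t)$ a.s. Second, extend $X_h$ to a two-sided stationary sequence. Then $Z_h[t]$ has the law of $\max_{0\le s\le t}\sum_{l=-s}^{-1}X_h[l]$. This is at most the supremum over all $s\ge0$, which is a.s.\ finite by the ergodic theorem in reversed time.
\end{proof}

For the unmodified policies, $\delta=0$, the queues therefore grow at rate at most $\alpha$. Any slack in $(0,\xi)$ removes the growth altogether.

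\begin{corollary}[Queue Stability]
\label{cor:stability}
Let the inputs be as in Proposition \ref{prop:feasibility}, and let $0<\delta<\xi$. If the thresholds are sufficiently large and \eqref{eq:sizing} holds, then the policy is energy causal, the rate constraints \eqref{eq:rates} hold a.s., and every queue is stochastically stable.
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop:causal}, and Proposition \ref{prop:feasibility} with $\alpha=\delta$.
\end{proof}

The second corrected statement keeps the algorithm of \cite{source} and its conclusion \eqref{eq:bounded}. Call an input path \emph{$(\epsilon,\sigma)$-sustainable} if some sequence $\hat\br[t]\in\cR$ satisfies
\begin{align}
\sum_{l=s}^{t-1}\bigl(\bu[l]-\bA\hat\br[l]+\epsilon\one\bigr)\le\sigma\one\quad\text{for all }0\le s\le t.
\label{eq:sustainable}
\end{align}
This sequence may be chosen with knowledge of the whole path.

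\begin{proposition}[Bounded Queues]
\label{prop:bounded}
Let $\delta=0$ and $\epsilon>0$, assume \eqref{eq:sizing}, and let every threshold be at least $\Gamma(\epsilon,\sigma)$. On every $(\epsilon,\sigma)$-sustainable path, \eqref{eq:rates} holds and $q_m[t]\le c+B$ for all $m\in\cQ$ and all $t$. In particular, \eqref{eq:bounded} holds if almost every path is $(\epsilon,\sigma)$-sustainable.

Conversely, if any energy causal policy keeps every queue at most $Q$ on a path, then that path is $(0,\sigma')$-sustainable with $\sigma'=\max\{Q,\max_ib_i^{\max}\}$.
\end{proposition}
\begin{proof}
By \eqref{eq:sustainable}, no burst of \eqref{eq:v} exceeds $\sigma$. So $\bexc\equiv\zero$, and the first part follows from \eqref{eq:interval}, \eqref{eq:master} and Proposition \ref{prop:causal}. For the converse, let $\hat\br[t]$ be the nonblank data that the policy sends. With $\epsilon=0$, a queue coordinate of the sum in \eqref{eq:sustainable} equals $q_m[t]-q_m[s]\le Q$. A battery coordinate is at most $b_i[s]-b_i[t]\le b_i^{\max}$.
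\end{proof}

\section{Counterexamples}
\label{sec:counter}

Consider two linked nodes, zero weights, and one flow with destination node~2. We drop the flow index, and write $\gamma$, $\bar\gamma$ and $\bar x$ for the quantities of the only queue. The arrivals $a_1[t]$ are i.i.d.\ Bernoulli with mean $1/4$. Independently of them, the harvests $e_1[t]$ are i.i.d.\ with
\begin{align*}
\Pr\bigl[e_1[t]=P\bigr]=\frac1{2P},\qquad\Pr\bigl[e_1[t]=0\bigr]=1-\frac1{2P},
\end{align*}
for a parameter $P\ge1$. Let $e_2[t]=1$. Choose any integers
\begin{align}
\bar\gamma\ge1,\qquad\bar x\ge\bar\gamma+2,\qquad b\ge\bar\gamma+3,
\label{eq:parameters}
\end{align}
and let both batteries have capacity $b$ and start full.

All the hypotheses in Section \ref{sec:claim} are met. The mean harvest of node~1 is $1/2$, so $\hat r_{12}=3/8$ and $\hat r_{21}=0$ satisfy \eqref{eq:slater} with $\xi=1/8$. For SBP-EH the objective vanishes, and $\gamma^\star=0$. For SSBP-EH the optimum is $r_{12}=1/4$ and $r_{21}=0$, the energy constraints are inactive, and $\gamma^\star=2r_{12}=1/2$. In both cases $\gamma^\star<\bar\gamma$. For $\delta=0$, condition \eqref{eq:sizing} and the hypotheses of \cite[Prop.~1]{source} hold as well.

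Let $D[t]=\sum_{l<t}(a_1[l]-r_{12}[l])$. Both $q_1[t]$ and the queue coordinate of the sum in \eqref{eq:rates} are at least $D[t]$. Linear growth of $D[t]$ therefore contradicts both \eqref{eq:bounded} and \eqref{eq:rates}.

\begin{proposition}[Instability]
\label{prop:counter}
For every choice in \eqref{eq:parameters}, the following hold a.s.
\begin{itemize}
\item[(a)] If $P=4b$, every energy causal policy has $\liminf D[t]/t\ge1/8$.
\item[(b)] If $P=1$ and $\delta=0$, both SBP-EH and SSBP-EH have $\liminf D[t]/t\ge8^{-\tau}/\tau$, where $\tau=2b+1$.
\item[(c)] If $P=1$, every energy causal policy has $\sup_tq_1[t]=\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Nonzero harvests occur at rate $1/(8b)$, and each stores at most $b$ units. So node~1 transmits at rate at most $1/8$, while packets arrive at rate $1/4$.

(b) Node~2 never has positive pressure, so $r_{21}[t]=0$. Also, $r_{12}[t]\le\gamma[t]$. Indeed, with integer decisions $\gamma[t]$ is an integer and must be positive for a transmission to occur, while a fractional SSBP-EH decision is at most $\gamma[t]/2$. Hence \eqref{eq:update} gives $\gamma[t+1]\le\gamma[t]+a_1[t]-r_{12}[t]$. That is, $D[t]-\gamma[t]$ is nondecreasing, and it starts at zero.

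Divide time into blocks of $\tau$ slots. Call a block dry if $a_1[t]=1$ and $e_1[t]=0$ throughout it. Blocks are dry independently, with probability $8^{-\tau}$. By Proposition \ref{prop:causal}, node~1 sends at most $b$ packets in a dry block, and $\gamma[t]$ always lies in $[0,b]$. So $D-\gamma$ gains at least $\tau-2b=1$ in each dry block. Thus $D[t]$ is at least the number of completed dry blocks, and the law of large numbers gives the claim.

(c) Dry runs of every length $\ell$ occur a.s., and each leaves at least $\ell-b$ packets in the queue.
\end{proof}

The three parts account for the three differences between Corollary \ref{cor:stability} and the original claim. By (a), the thresholds and batteries cannot be sized from the mean rates alone. By (b), the slack cannot be omitted, however large they are. By (c), stochastic stability cannot be strengthened to \eqref{eq:bounded}.

\begin{remark}
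Two steps of the original argument fail. The proof of \cite[Prop.~7]{source} identifies the time average of $x_i^k[t]$ with the optimal value $x_i^k=0$. In case (b), however, $D-\gamma$ increases only at resets, and by a bounded amount, so resets have positive frequency. The proof of \cite[Cor.~8]{source} then treats an inequality between long-run averages as an inequality for the conditional drift in each slot. An empty queue with random arrivals has positive drift.
\end{remark}

\begin{remark}
When each input coordinate is i.i.d., the threshold in Proposition \ref{prop:feasibility} can be taken of order $\log(1/\alpha)$ as $\alpha\to0$. Each $v_m$ is bounded above and has negative mean, so $\E\exp(\theta v_m[0])\le1$ for some $\theta>0$. For such a random walk, Kingman's inequality \cite{kingman} gives $\Pr[M_m[0]>\sigma]\le\exp(-\theta\sigma)$. Hence $\E\,\eta_m[0]$ decays exponentially in $\sigma$, while $\Gamma(\epsilon,\sigma)$ is affine in $\sigma$. Case (b) with $b=\bar\gamma+3$ shows that this order cannot be improved for $\delta=0$.
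\end{remark}

\section{Conclusions}
\label{sec:concl}

Strictly feasible rates and thresholds above the optimal multipliers do not make SBP-EH or SSBP-EH stable. What does hold, for bounded data arrivals and sufficiently large thresholds and batteries, follows from the sample path bound \eqref{eq:master}. For ergodic inputs with strictly feasible rates, the original policies have an arbitrarily small queue growth rate, and a small slack makes them feasible and stochastically stable. For inputs that are sustainable with a positive margin, the original policies keep the queues bounded. Sustainability with zero margin is necessary for any energy causal policy to do so.

\begin{thebibliography}{99}

\bibitem{tassiulas}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, pp.~1936--1948, 1992.

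\bibitem{gatzianas}
M.~Gatzianas, L.~Georgiadis, and L.~Tassiulas, ``Control of wireless networks with rechargeable batteries,'' \emph{IEEE Trans. Wireless Commun.}, vol.~9, no.~2, pp.~581--593, 2010.

\bibitem{huang}
L.~Huang and M.~J. Neely, ``Utility optimal scheduling in energy harvesting networks,'' arXiv:1012.1945, 2010.

\bibitem{source}
M.~Calvo-Fullana, C.~Ant\'on-Haro, J.~Matamoros, and A.~Ribeiro, ``Stochastic routing and scheduling policies for energy harvesting communication networks,'' arXiv:1711.00745, 2017. Statement numbers refer to the arXiv text.

\bibitem{ribeiro}
A.~Ribeiro, ``Ergodic stochastic optimization algorithms for wireless communication and networking,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~12, pp.~6369--6386, 2010.

\bibitem{neely}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' arXiv:1001.0960, 2010.

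\bibitem{lim}
S.~Lim, K.~Jung, and M.~Andrews, ``Stability of the max-weight protocol in adversarial wireless networks,'' arXiv:1201.3066, 2012.

\bibitem{sharifnassab}
A.~Sharifnassab, J.~N. Tsitsiklis, and S.~J. Golestani, ``Fluctuation bounds for the max-weight policy, with applications to state space collapse,'' arXiv:1810.09180, 2018.

\bibitem{loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, pp.~497--520, 1962.

\bibitem{cruz}
R.~L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, pp.~114--131, 1991.

\bibitem{supittayapornpong}
S.~Supittayapornpong and M.~J. Neely, ``Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers,'' arXiv:1501.03457, 2015.

\bibitem{bui}
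L.~Bui, R.~Srikant, and A.~Stolyar, ``Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing,'' arXiv:0901.1312, 2009.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 4th~ed. Cambridge University Press, 2010.

\bibitem{kingman}
J.~F.~C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~60, pp.~359--361, 1964.

\end{thebibliography}

\end{document}
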